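# Bounds on the Shorter Blocklength of Interleaved Codes for the Gaussian Interference Channel with Very Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian interference channel with blocklengths $n_2\le n_1$ and very strong interference. Dong, Lin, Mross and Jorswieck gave a value of $n_2$ that suffices for receiver 2 to decode the long message early and cancel it. We ask how far this value can be lowered by *interleaved codes*, whose long codeword passes through a uniformly random interleaver. This class covers permutation-invariant random ensembles, including theirs.

Let $P_1$ be the signal-to-noise ratio of user 1, let $\omega P_1$ be its signal-to-interference-plus-noise ratio at receiver 2, and put $p^*=\log(1+P_1)/\log(1+\omega P_1)$. We prove that interleaved codes approaching both single-user capacities with growing blocklengths need $n_2\ge(p^*-o(1))n_1$, for arbitrary decoders and any fixed error probability below one. Under strictly very strong interference and $\omega P_1^2\ge1$, we also find the next term. With any fixed positive slack in the error probability, the least growing $n_2$ at which interleaved codes attain the interference-free second-order rates is
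$$p^*n_1-n_1^{\,1-\frac{1}{2(1+\omega P_1)}+o(1)} .$$
The correction is negative, and its exponent depends on the channel. It is attained by carrying part of the long message in the signs of the largest symbols.

## I. Introduction

Low-latency packets often share a band with much longer transmissions. The receiver of a short packet must then decide after seeing only part of the interfering codeword, which obstructs successive interference cancellation (SIC).

For equal blocklengths, very strong interference costs no capacity [2], and strictly very strong interference costs no dispersion [3]. For unequal blocklengths, one remedy is early decoding (ED): the receiver recovers the whole long message from the symbols it has seen. ED was analyzed to second order for the broadcast channel in [4], [5]. Dong et al. [1] applied it to the Gaussian interference channel with heterogeneous blocklengths (HB-GIC). With i.i.d. Gaussian codebooks, their ED condition has the form
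$$n_2\ \ge\ \frac{\log M_1}{C(\omega P_1)-\frac{\omega P_1}{2(1+\omega P_1)}}+O(\sqrt{n_1}).\tag{1}$$
In the broadcast setting, the composite shell codes of [5] remove the subtracted term in the denominator. The correction remains $O(\sqrt{n_1})$.

These conditions are sufficient only. Receiver 2 does not need the long message, and it might cancel the symbols it sees while learning little about the others. Indeed, a transmitter that codes the overlapping and the remaining symbols separately reaches both capacities for every blocklength ratio [6]. A lower bound must therefore restrict how the code depends on the position of the short block. The ensemble of [1] does not depend on that position at all, and we take this property as our restriction. It is forced when the short packet occupies a uniformly random set of resource elements unknown to transmitter 1.

We prove three results for such interleaved codes.

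1. If user 2 approaches its single-user capacity, then to first order user 1 cannot send more than receiver 2 could decode early. This holds for all decoders (Theorem 1).
2. Under strictly very strong interference, $n_2$ can nevertheless fall below the threshold $p^*n_1$ by a power of $n_1$ larger than $\sqrt{n_1}$, at arbitrarily small second-order cost (Theorem 2).
3. If also $\omega P_1^2\ge1$, which includes every $P_1\ge1$, the two bounds on this saving agree up to logarithmic factors (Theorem 3).

Our proofs use several known ideas. Bustin, Poor and Shamai [7] showed that a user at capacity forces the estimation error of its interference to vanish; see also [8]. We need a quantitative version at fixed error probability, and we obtain it by the reverse hypercontractivity method of [9], [10]. The passage from observed to unobserved symbols is an extrinsic information argument in the spirit of [11]. A related model, with fading states unknown to the transmitters, is treated in [12]. Our construction combines rate splitting [13] with estimation of undecoded interference, as considered in [14].

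Section II defines the model, Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

*Notation:* Logarithms are natural. We write $C(x)=\frac12\log(1+x)$ and $V(x)=\frac{x(x+2)}{2(1+x)^2}$. The Gaussian tail function is $Q$ and the binary entropy is $h$. The density of $\mathcal N(0,vI)$ is $\varphi_v$, and $\varphi=\varphi_1$. The vector $x^t$ consists of the first $t$ entries of $x$. The minimum mean square error of estimating $X$ from $Y$ is $\operatorname{mmse}(X|Y)$. The letter $K$ denotes positive constants that depend only on the fixed parameters and may change from line to line.

## II. System Model and Preliminaries

### A. System Model

As in [1], the outputs are
$$
\begin{aligned}
Y_{1,j}&=X_{1,j}+\sqrt{a_{12}}\,X_{2,j}+Z_{1,j}, && j\le n_1,\\
Y_{2,j}&=X_{2,j}+\sqrt{a_{21}}\,X_{1,j}+Z_{2,j}, && j\le n_2,
\end{aligned}
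$$
where $X_{2,j}=0$ for $j>n_2$ and the noises are independent $\mathcal N(0,1)$. The powers are $P_1,P_2>0$. Put $\omega=a_{21}/(1+P_2)$. The interference is *very strong* if $\omega\ge1$ and $a_{12}\ge1+P_1$, and *strictly very strong* if both inequalities are strict.

**Definition 1.** Let $\Pi$ be a uniformly random permutation of $\{1,\dots,n_1\}$, independent of the messages and noises. An $(n_1,n_2,M_1,M_2,\epsilon)$ *interleaved code* consists of

- codewords $c_1(m)\in\mathbb R^{n_1}$, $m\le M_1$, with $\|c_1(m)\|^2\le n_1P_1$;
- codewords $c_2(m,\Pi)\in\mathbb R^{n_2}$, $m\le M_2$, with $\|c_2(m,\Pi)\|^2\le n_2P_2$;
- decoders $\hat m_k=\psi_k(Y_k^{n_k},\Pi)$, $k=1,2$.

The messages $m_1,m_2$ are independent and uniform. The inputs are $X_{1,j}=c_{1,\Pi(j)}(m_1)$ and $X_2^{n_2}=c_2(m_2,\Pi)$. We require $\Pr(\hat m_1\ne m_1\text{ or }\hat m_2\ne m_2)\le\epsilon$, where the probability is also over $\Pi$.

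*Remark 1.* Consider a random coding scheme without an interleaver, with independently drawn codebooks. Suppose that the law of codebook 1 is unchanged when any one permutation is applied to the coordinates of all its codewords. Inserting $\Pi$ then leaves the ensemble error probability unchanged, so some realization is an interleaved code that performs at least as well. Codewords that violate the power constraint, counted as errors in [1], can be replaced by zero. Our lower bound thus covers the ensemble of [1], all i.i.d. and ordinary shell ensembles, and memoryless superposition ensembles.

### B. Preliminaries

For $\epsilon_k\in(0,1)$, the interference-free second-order message sizes [15] are
$$\Lambda_k=n_kC(P_k)-\sqrt{n_kV(P_k)}\,Q^{-1}(\epsilon_k),\qquad k=1,2.$$
For $n_1=n_2$ and strictly very strong interference, the optimal error probability at $\log M_k=\Lambda_k$ tends to $\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2$ [3].

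We use three published results.

*Reverse hypercontractivity* [16], [9]. Let $0<\eta<1$, and let $G_0\sim\mathcal N(0,(1-\eta)\sigma^2I)$ and $G_1\sim\mathcal N(0,\eta\sigma^2I)$ be independent. For every Borel set $\mathcal B$,
$$\mathbb E\log\Pr(G_0+G_1\in\mathcal B\mid G_0)\ \ge\ \frac1\eta\log\Pr(G_0+G_1\in\mathcal B).\tag{2}$$

*The I-MMSE relation* [17]. For a square-integrable vector $X$ and independent standard Gaussian $Z$, the derivative of $I(X;\sqrt sX+Z)$ in $s$ is $\frac12\operatorname{mmse}(X|\sqrt sX+Z)$, which is nonincreasing in $s$.

*The Efron–Stein inequality* [18, Thm. 3.1]. If $F$ is a square-integrable function of independent variables and $F^{(j)}$ does not depend on the $j$th one, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})^2$.

## III. Main Results

Define
$$p^*=\frac{C(P_1)}{C(\omega P_1)},\qquad \alpha=\frac1{1+\omega P_1},\qquad \beta=\min\Big\{\alpha,\frac{P_1}{1+P_1}\Big\}.$$
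Then $\beta=\alpha$ exactly when $\omega P_1^2\ge1$. Throughout, $\Delta$ is a rate back-off per symbol and $\ell=\log(1/\Delta)$.

**Theorem 1 (lower bound).** Let $\omega\ge1$, $a_{12}\ge0$ and $0<\epsilon<1$. There are $K,\Delta_0>0$, depending only on $(P_1,P_2,a_{21},\epsilon)$, with the following property. Let $n_2\le n_1$ and $n_2^{-1/2}\le\Delta\le\Delta_0$. Consider any $(n_1,n_2,M_1,M_2,\epsilon)$ interleaved code with $\log M_2\ge n_2(C(P_2)-\Delta)$.

(a) The code satisfies
$$\log M_1\le n_2C(\omega P_1)+Kn_1\frac{\log\ell}{\ell}.$$

(b) If also $\log M_1\ge n_1(C(P_1)-\Delta)$, then
$$n_2\ge n_1\big(p^*-K\Delta^{\beta}\ell^{5/2}\big).$$

**Theorem 2 (construction).** Assume strictly very strong interference, and fix $\epsilon_1,\epsilon_2\in(0,1)$ and $c>0$. Let $n_1\to\infty$ and $\Delta\to0$ with $\Delta\ge cn_1^{-1/2}$, and let
$$n_1\big(p^*-\Delta^\alpha\ell^{-5/2}\big)\le n_2\le n_1 .$$
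Then there are interleaved codes with $\log M_1\ge\Lambda_1$, $\log M_2\ge\Lambda_2-n_2\Delta$, and error probability at most $\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2+o(1)$.

**Theorem 3 (minimum blocklength).** Assume strictly very strong interference. Fix $\epsilon_1,\epsilon_2,\epsilon\in(0,1)$ with $\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2<\epsilon$. Let $n_2^*$ be the least $n_2\in[\log n_1,n_1]$ for which an interleaved code has $\log M_k\ge\Lambda_k$, $k=1,2$, and error probability at most $\epsilon$. For all large $n_1$,
$$\frac{n_1^{1-\alpha/2}}{K(\log n_1)^{5/2}}\ \le\ p^*n_1-n_2^*\ \le\ Kn_1^{1-\beta/2}(\log n_1)^{5/2}.\tag{3}$$
In particular, if $\omega P_1^2\ge1$, then
$$n_2^*=\frac{C(P_1)}{C(\omega P_1)}\,n_1-n_1^{\,1-\frac1{2(1+\omega P_1)}+o(1)} .\tag{4}$$

The condition $n_2\ge\log n_1$ serves only to exclude bounded $n_2$, for which $M_2=1$ may meet the rate requirement.

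We outline the proofs. A user 2 near capacity forces the observed interference symbols to be estimable with mean square error about $\Delta$. One noisy look at a symbol cannot give this precision unless the other observations have nearly determined it, or have left only widely separated candidates. By interleaving, those observations say just as much about each symbol that receiver 2 never sees. So the only information that can remain hidden lies in choices between widely separated values.

The best such choice is between $x$ and $-x$ with $|x|>r$. It is available on a fraction of about $e^{-r^2/(2P_1)}$ of the symbols. Receiver 2 misreads it on a fraction of about $e^{-r^2/(2P_1)-\omega r^2/2}$. Setting the second fraction equal to $\Delta$ makes the first $\Delta^\alpha$.

*Remark 2.* Let $n_2/n_1\to p>0$, and let the rate of user 2 tend to $C(P_2)$. By Theorem 1(a) and the single-user converse, the rate of user 1 in an interleaved code is asymptotically at most $\min\{C(P_1),pC(\omega P_1)\}$. This is the first-order rate of SIC with ED under very strong interference.

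*Remark 3.* No interleaved code in which receiver 2 also decodes $m_1$ attains (4). Appendix C proves this.

## IV. Numerical Results

The table compares $p^*$ with the ratio $n_2/n_1$ required by the leading term of (1) at $\log M_1=n_1C(P_1)$. The first four rows use values of $(P_1,P_2,a_{21})$ from [1]. That paper takes $a_{12}=1+P_1$, which Theorem 1 allows. Theorems 2 and 3 apply to every larger $a_{12}$.

| $P_1$ | $P_2$ | $a_{21}$ | Ratio from (1) | $p^*$ | Exponent in (4) |
|---|---|---|---|---|---|
| 10 | 10 | 35 | 0.951 | 0.687 | 0.985 |
| 10 | 15 | 65 | 0.871 | 0.643 | 0.988 |
| 10 | 10 | 250 | 0.541 | 0.442 | 0.998 |
| 10 | 15 | 250 | 0.590 | 0.474 | 0.997 |
| 1 | 1 | 6 | 1.089 | 0.500 | 0.875 |

In the last row, (1) admits no $n_2\le n_1$ at these rates, whereas $n_2^*=n_1/2-n_1^{7/8+o(1)}$. In the other rows the exponent is close to one, so $n_2^*/n_1$ approaches $p^*$ very slowly. These statements are asymptotic, and we have not estimated the constants in (3).

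## V. Conclusion

For interleaved codes under very strong interference, the ratio $p^*$ is necessary to approach both capacities, whatever the receivers do. Under strictly very strong interference and $\omega P_1^2\ge1$, the best saving below $p^*n_1$ at the interference-free second-order rates is $n_1^{1-\alpha/2}$, up to logarithmic factors. For $\omega P_1^2<1$ the exponents in (3) differ, and we leave that case open.

## Appendix A: Proof of Theorem 1

Write $P=P_1$ and $a=a_{21}$, so that $1\le\omega<a$. We take $\Delta_0$ as small as needed. For $0<s\le a$ and $t\le n_1$, consider the test channel $\tilde Y^t=\sqrt sX_1^t+Z^t$ with standard Gaussian noise. Let $q_{s,t}$ be the density of $\tilde Y^t$ given $\Pi$, and put
$$\imath_{s,t}=\log\frac{\varphi(Z^t)}{q_{s,t}(\tilde Y^t)},\qquad d_{s,t}(m)=\mathbb E[\imath_{s,t}\mid m_1=m].$$
Interleaving gives $\mathbb E[X_{1,j}^2\mid m_1]\le P$ for every $j$.

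### A. Concentration

**Lemma 1.** $\mathbb E(\imath_{s,t}-d_{s,t}(m_1))^2\le Kt$.

*Proof.* Write $\imath=\imath_{s,t}$, and let $\imath^{(j)}$ be the information density with observation $j$ deleted. Then
$$\kappa_j:=\imath-\imath^{(j)}=\log\varphi(Z_j)-\log g(\tilde Y_j),$$
where $g\le1$ is the density of $\tilde Y_j$ given $\Pi$ and the other $t-1$ observations. The ratio $R=\frac12e^{-|\tilde Y_j|}/g(\tilde Y_j)$ has mean one, and
$$0\le-\log g(\tilde Y_j)\le|\tilde Y_j|+\log2+\sqrt R .$$
Since $\mathbb E\tilde Y_j^2\le1+aP$, we get $\mathbb E\kappa_j^2\le K$.

Let $F(m_1,\Pi)=\mathbb E[\imath\mid m_1,\Pi]$. The Efron–Stein inequality, applied to the noise, gives $\mathbb E(\imath-F)^2\le Kt$.

Next, $F$ depends on $\Pi$ only through the set $\{\Pi(1),\dots,\Pi(t)\}$. The martingale $F_j=\mathbb E[F\mid m_1,\Pi(1),\dots,\Pi(j)]$ runs from $F_0=d_{s,t}(m_1)$ to $F_t=F$. Form $\Pi'$ by exchanging the entries of $\Pi$ in positions $j$ and $j'$, where $j'$ is independent and uniform on $\{j,\dots,n_1\}$. Given $m_1,\Pi(1),\dots,\Pi(j)$, the permutation $\Pi'$ is uniform among those agreeing with $\Pi$ before position $j$. Hence
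$$F_j-F_{j-1}=\mathbb E[F(m_1,\Pi)-F(m_1,\Pi')\mid m_1,\Pi(1),\dots,\Pi(j)].$$
The difference inside vanishes if $j'\le t$. Otherwise the two permutations agree on $\{1,\dots,t\}\setminus\{j\}$, and the difference equals $\bar\kappa_j(m_1,\Pi)-\bar\kappa_j(m_1,\Pi')$, where $\bar\kappa_j=\mathbb E[\kappa_j\mid m_1,\Pi]$. Thus $\mathbb E(F_j-F_{j-1})^2\le4\mathbb E\kappa_j^2\le K$. Summing over $j$ completes the proof. ∎

### B. Selection of a Subcode

Put $\eta_1=\sqrt\Delta$, $\eta_2=1/\ell$ and $s_i=\omega/(1-\eta_i)$. For small $\Delta_0$ we have $s_1\le a$ and $s_2+\eta_2\le a$.

**Lemma 2.** There is a nonempty message set $\mathcal A$ such that, for $m_1$ uniform on $\mathcal A$ and independent of $\Pi$, the quantities $J_t(s)=I(X_1^t;\sqrt sX_1^t+Z^t\mid\Pi)$ satisfy
$$J_{n_1}(1)\ge\log M_1-K\sqrt{n_1},\tag{5}$$
$$J_{n_2}(a)-J_{n_2}(s_i)\le Kn_2\Delta/\eta_i,\qquad i=1,2.\tag{6}$$

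*Proof.* Let $\delta=(1-\epsilon)/12$, and let $\mathcal S$ be the event that both decoders are correct. Until Step 4, $m_1$ is uniform on all messages.

*Step 1: receiver 1.* Given $(m_2,\Pi)$, the decision $\hat m_1$ is a function of $X_1^{n_1}+Z_1^{n_1}$. Its decision regions are disjoint. Integrating the inequality $\varphi\le\delta M_1q_{1,n_1}$ over the parts of these regions where it holds gives, as in [19],
$$\Pr\big(\hat m_1=m_1,\ \imath_{1,n_1}\le\log(\delta M_1)\big)\le\delta .$$
Lemma 1 and Chebyshev's inequality now yield
$$\Pr\big(\mathcal S,\ d_{1,n_1}(m_1)<\log M_1-K\sqrt{n_1}\big)\le2\delta.\tag{7}$$

*Step 2: receiver 2.* In Steps 2 and 3 we drop the index $t=n_2$ and suppress dependence on $\Pi$. Let $x_m$ be the value of $\sqrt aX_1^{n_2}$ when $m_1=m$. Let $\hat x(y)=c_2(\psi_2(y))$, and define
$$f_m(y)=\frac{\varphi(y-\hat x(y)-x_m)}{q_a(y-\hat x(y))},\qquad\text{so that}\qquad\frac1{M_1}\sum_mf_m(y)=1.\tag{8}$$
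Put $\sigma^2=1+P_2$. Let $\mathcal B_m$ be the set of $w\in\mathbb R^{n_2}$ with
$$\log f_m(x_m+w)\ge d_a(m)-\lambda,\qquad \|w\|^2\le n_2\sigma^2+\lambda,\qquad \|w-\hat x(x_m+w)\|^2\ge n_2-\lambda .$$

Let $W=X_2+Z_2$. If $\hat m_2=m_2$, then $\log f_{m_1}(Y_2)=\imath_a$ and $W-\hat x(Y_2)=Z_2$. By Lemma 1 and Chebyshev's inequality, we can choose $\lambda=K\sqrt{n_2}$ so that $\Pr(\hat m_2=m_2,\ W\notin\mathcal B_{m_1})\le\delta$. Define
$$b_m=\Pr(\hat m_2=m_2,\ W\in\mathcal B_m\mid m_1=m,\Pi)=\frac1{M_2}\int_{\mathcal B_m}\varphi\big(w-\hat x(x_m+w)\big)\,dw .$$
Splitting according to whether $W\in\mathcal B_{m_1}$ gives
$$\Pr(\hat m_2=m_2,\ b_{m_1}<\delta)\le2\delta.\tag{9}$$
On $\mathcal B_m$, the two norm conditions bound the integrand by $e^{n_2C(P_2)+\lambda}\varphi_{\sigma^2}(w)$. We have $\log M_2\ge n_2(C(P_2)-\Delta)$ and $n_2\Delta\ge\sqrt{n_2}$. Therefore
$$b_m\ge\delta\quad\Longrightarrow\quad\log\int_{\mathcal B_m}\varphi_{\sigma^2}\ge-Kn_2\Delta.\tag{10}$$

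*Step 3: passage to Gaussian noise.* Fix $(\eta,s)=(\eta_i,s_i)$, and take independent $G_0,G_1$ as in (2). Put
$$\tilde f_m(y)=\mathbb E_{G_1}f_m(y+G_1),\qquad \zeta_m=\mathbb E_{G_0}\log\tilde f_m(x_m+G_0).$$
The first condition defining $\mathcal B_m$ gives
$$\tilde f_m(x_m+G_0)\ge e^{d_a(m)-\lambda}\Pr(G_0+G_1\in\mathcal B_m\mid G_0).$$
By (2) and (10),
$$b_m\ge\delta\quad\Longrightarrow\quad\zeta_m\ge d_a(m)-Kn_2\Delta/\eta.\tag{11}$$

The vector $x_{m_1}+G_0$ is a rescaled output of the test channel with parameter $a/((1-\eta)\sigma^2)=s$. The functions $\tilde f_m$ inherit the normalization in (8), so
$$\mathbb E\big[\tilde f_{m_1}(x_{m_1}+G_0)\,e^{-\imath_s}\big]=1 .$$
Using $u^+\le e^u$, Jensen's inequality and Lemma 1, we obtain $\mathbb E(\zeta_{m_1}-d_s(m_1))^+\le1+K\sqrt{n_2}$. By Markov's inequality, $\zeta_{m_1}\le d_s(m_1)+K\sqrt{n_2}$ except with probability $\delta$. Together with (9) and (11), this gives
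$$\Pr\big(\mathcal S,\ d_a(m_1)-d_{s_i}(m_1)>Kn_2\Delta/\eta_i\big)\le3\delta,\qquad i=1,2.\tag{12}$$

*Step 4: expurgation.* Let $\mathcal A$ contain the messages for which none of the three inequalities inside (7) and (12) holds. Then $|\mathcal A|/M_1\ge\Pr(\mathcal S)-8\delta\ge\delta$. The output density $q^{\mathcal A}_{s,t}$ of this subcode is therefore at most $q_{s,t}/\delta$. In the identity
$$\frac1{|\mathcal A|}\sum_{m\in\mathcal A}d_{s,t}(m)=J_t(s)+\mathbb E_\Pi D\big(q^{\mathcal A}_{s,t}\,\|\,q_{s,t}\big),$$
the last term thus lies in $[0,\log(1/\delta)]$. Averaging over $\mathcal A$ proves (5) and (6). ∎

### C. A Scalar Inequality

**Lemma 3.** Let $Z\sim\mathcal N(0,1)$ be independent of $(U,X)$, where $X$ is real and $\mathbb EX^2\le P$. Let $0<s\le a$, $r\ge1$ and $0<\theta\le\frac12$, with $\Pr(|X|>r)\le\theta$. Then
$$I(X;X+Z\mid U)\le K\theta\log\frac1\theta+Kre^{sr^2/2}\operatorname{mmse}(X\mid U,\sqrt sX+Z).$$

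*Proof.* Let $B=\mathbf 1\{|X|>r\}$ and $V_0=\inf_g\mathbb E[(X-g(U))^2(1-B)]$. Reveal $B$, and apply the Gaussian capacity bound on each of its two values. Since $h(\theta)$ and $\theta C(P/\theta)$ increase on $(0,\frac12]$,
$$I(X;X+Z\mid U)\le H(B)+I(X;X+Z\mid U,B)\le h(\theta)+\theta C(P/\theta)+\tfrac12V_0 .$$
The first two terms on the right are at most $K\theta\log(1/\theta)$.

Let $\hat X(U,y)$ be the conditional mean of $X$ given $U$ and $\sqrt sX+Z=y$. Keeping only $|y|\le1/r$ and $B=0$, we get
$$
\begin{aligned}
\operatorname{mmse}(X\mid U,\sqrt sX+Z)&\ge\int_{-1/r}^{1/r}\mathbb E\big[(X-\hat X(U,y))^2\varphi(y-\sqrt sX)(1-B)\big]\,dy\\
&\ge\frac2r\,\varphi\Big(\sqrt s\,r+\frac1r\Big)V_0\ \ge\ \frac{e^{-sr^2/2}}{Kr}V_0 .
\end{aligned}
$$
Substituting this bound on $V_0$ proves the lemma. ∎

### D. Completion of the Proof

From now on $m_1$ is uniform on $\mathcal A$. Write $J=J_{n_2}$. Since $J(s_1)\le n_2C(s_1P)$, inequality (6) with $i=1$ gives
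$$J(a)\le n_2C(\omega P)+Kn_2\sqrt\Delta.\tag{13}$$

Set $s=s_2+\eta_2$, so that $\omega\le s\le\omega+K/\ell$. The function $J$ is nondecreasing and concave. By (6) with $i=2$,
$$\eta_2J'(s)\le J(a)-J(s_2)\le Kn_2\Delta\ell .$$
Let $X=X_{1,n_2}$ and $U=(\Pi,\ \sqrt sX_1^{n_2-1}+Z^{n_2-1})$. Because $\Pi$ is uniform, the $n_2$ positions contribute equally to the mean square error. The I-MMSE relation therefore gives
$$\operatorname{mmse}(X\mid U,\sqrt sX+Z)\le K\Delta\ell^2.\tag{14}$$

Since $s\ge1$, observations of the first $n_2-1$ symbols at unit gain can be simulated from $U$. The channel is memoryless, so
$$J_{n_1}(1)\le J_{n_2-1}(s)+\sum_{j=n_2}^{n_1}I(X_{1,j};X_{1,j}+Z_j\mid U)\le J(a)+n_1I(X;X+Z\mid U).\tag{15}$$
Here all terms of the sum are equal, because exchanging positions $j$ and $n_2$ preserves the law of $\Pi$.

Combine (5), (13)–(15) and Lemma 3, noting that $\sqrt{n_1}\le n_1\Delta$. For any $r,\theta$ admissible in Lemma 3,
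$$\log M_1\le n_2C(\omega P)+Kn_1\Big(\sqrt\Delta+\theta\log\frac1\theta+re^{sr^2/2}\Delta\ell^2\Big).\tag{16}$$

*Part (a).* Take $r^2=\ell/a$ and $\theta=aP/\ell$, which is admissible by Chebyshev's inequality. Then $e^{sr^2/2}\le\Delta^{-1/2}$, and the bracket in (16) is at most $K(\log\ell)/\ell$.

*Part (b).* Now (5) gives $I(X;X+Z)\ge J_{n_1}(1)/n_1\ge C(P)-K\Delta$. Since $\mathbb EX^2\le P$,
$$D\big(P_{X+Z}\,\|\,\mathcal N(0,1+P)\big)\le C(P)-I(X;X+Z)\le K\Delta .$$
For densities $f,g$ we have $\int(\sqrt f-\sqrt g)^2\le D(f\|g)$, and hence $\int_Ef\le2\int_Eg+2D(f\|g)$ for every Borel set $E$. If $|X|>r$ and $Z\operatorname{sgn}X>r/P$, then $|X+Z|>r(1+P)/P$. It follows that
$$\Pr(|X|>r)\,Q(r/P)\le2e^{-r^2(1+P)/(2P^2)}+K\Delta .$$
For $r\ge1$ we have $Q(r/P)\ge e^{-r^2/(2P^2)}/(Kr)$, so
$$\Pr(|X|>r)\le Kr\big(e^{-r^2/(2P)}+\Delta e^{r^2/(2P^2)}\big).\tag{17}$$

Choose $r^2=2\beta P\ell$. We bound the three terms of (16).

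- Since $\beta\le P/(1+P)$, both terms in the parentheses of (17) are at most $\Delta^\beta$. We may take $\theta=K\sqrt\ell\,\Delta^\beta$.
- Since $\beta\le\alpha$ and $s\le\omega+K/\ell$, we have $\Delta e^{sr^2/2}\le K\Delta^{1-\beta\omega P}\le K\Delta^\beta$.
- Since $\beta\le\min\{1,P\}/(1+P)\le\frac12$, we have $\sqrt\Delta\le\Delta^\beta$.

Thus $n_1(C(P)-\Delta)\le n_2C(\omega P)+Kn_1\Delta^\beta\ell^{5/2}$, which proves (b). ∎

## Appendix B: Proof of Theorem 2

### A. Code Construction

Set
$$\tau=\Delta/\ell^2,\qquad r^2=2\alpha P_1\log(1/\tau),\qquad\theta=2Q(r/\sqrt{P_1}),\qquad\rho=\sqrt{n_1}\log^2n_1 .$$
Then $r\to\infty$, and $\theta$ is of order $\Delta^\alpha\ell^{-2\alpha-1/2}$. As $\alpha<1$ and $\Delta\ge cn_1^{-1/2}$,
$$\Delta^\alpha\ell^{-5/2}=o(\theta),\qquad\rho=o(n_1\theta).\tag{18}$$
Call an entry *large* if its magnitude exceeds $r$. Let $[x]$ be the set of vectors obtained from $x$ by changing the signs of any of its large entries.

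Let $\nu=(1+p^*)/2$, so that $p^*<\nu<1$. Put
$$M_1=\lceil e^{\Lambda_1}\rceil,\quad M_2=\lceil e^{\Lambda_2-n_2\Delta}\rceil,\quad N=\lceil2^{\nu n_1\theta}\rceil,\quad M_0=\lceil M_1/N\rceil .$$
Partition the messages of user 1 into $M_0$ groups of size at most $N$. Let $\mu_k$ be $\mathcal N(0,P_kI_{n_k})$ conditioned on
$$n_kP_k-\sqrt{n_k}/\log n_1\le\|x\|^2\le n_kP_k .$$

For each group $b$, draw $u(b)\sim\mu_1$ independently. Draw the codewords of that group independently and uniformly from $[u(b)]$. Each of them has law $\mu_1$. Draw the codewords of user 2 independently from $\mu_2$. All codewords meet the power constraints. By Remark 1, it suffices to bound the ensemble error probability without the interleaver.

Define $i_{S,v}(x;y)=\log\varphi_v(y-x)-\log\varphi_{S+v}(y)$. For $X\sim\mathcal N(0,SI)$ and every $y$, we have $\mathbb Ee^{i_{S,v}(X;y)}=1$. We use three facts.

**(F1)** By the Berry–Esseen theorem, each conditioning event has probability at least $1/(K\log n_1)$. So $\mu_k$ is at most $K\log n_1$ times the Gaussian law. An event of probability $O(\log^{-4}n_1)$ under i.i.d. Gaussian inputs therefore has probability $o(1)$ under our inputs. In particular, consider a sum of at most $n_1$ per-symbol terms that are i.i.d. with bounded variance under Gaussian inputs. With probability $1-o(1)$, it lies within $\rho$ of its Gaussian mean.

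**(F2)** Suppose that a nonnegative statistic has mean one over a Gaussian codeword, for every observation. Consider at most $M$ vectors of law $\mu_k$, each independent of the observation. By Markov's inequality, the probability that the statistic exceeds $n_1M$ for one of them is at most $K(\log n_1)/n_1$.

**(F3)** For the transmitted codewords,
$$i_{P_k,1}(X_k;X_k+Z_k)=n_kC(P_k)+\frac{\|X_k\|^2+2\langle X_k,Z_k\rangle-P_k\|Z_k\|^2}{2(1+P_k)} .$$
Here $\|X_k\|^2=n_kP_k-o(\sqrt{n_k})$. Rotate $X_k$ onto the all-ones direction and apply the central limit theorem. This quantity then exceeds any threshold $\Lambda_k+o(\sqrt{n_k})$ with probability $1-\epsilon_k+o(1)$. The events for $k=1,2$ are independent.

### B. Receiver 1

The receiver first finds the unique $m$ with
$$i_{a_{12}P_2,\,1+P_1}\big(\sqrt{a_{12}}\,c_2(m);Y_1^{n_2}\big)>\log(n_1M_2).$$
For the true codeword, the Gaussian mean is $n_2C(a_{12}P_2/(1+P_1))$. It exceeds $n_2C(P_2)$ by a positive multiple of $n_2$. By (F1) and (F2), this step fails with probability $o(1)$. Correct cancellation leaves $y=X_1+Z_1$.

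The receiver next finds the unique message whose codeword $x$ satisfies
$$i_{P_1,1}(x;y)>\log(n_1M_1),\tag{19}$$
$$\jmath(x;y):=\log\frac{\varphi(y-x)}{|[x]|^{-1}\sum_{x'\in[x]}\varphi(y-x')}>\log(n_1N).\tag{20}$$
Codewords of other groups are independent of $y$. By (F2), with probability $1-o(1)$ none of them passes (19). Given $u(b)$ and $y$, a wrong codeword of the true group $b$ is uniform on $[u(b)]$, so $e^{\jmath}$ has mean one. The probability that one of these passes (20) is at most $1/n_1$.

For the true codeword,
$$\jmath=\sum_{j:\,|X_{1,j}|>r}\big(\log2-\log(1+A_j)\big),\qquad A_j=e^{-2X_{1,j}(X_{1,j}+Z_{1,j})}.$$
We have $\log(1+A)\le\sqrt A$, $\mathbb E[\sqrt{A_j}\mid X_{1,j}]=e^{-X_{1,j}^2/2}$ and $\mathbb E[A_j\mid X_{1,j}]=1$. So the terms have bounded variance, and the Gaussian mean of $\jmath$ is at least $n_1\theta(\log2-e^{-r^2/2})$. Since $\nu<1$, (F1) and (18) show that the true codeword passes (20) with probability $1-o(1)$.

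### C. Receiver 2

*Step 1: decoding the group.* Let $\mathcal U_b=[u^{n_2}(b)]$. The receiver finds the unique $b$ with
$$T(b):=\frac1{|\mathcal U_b|}\sum_{x\in\mathcal U_b}\exp i_{a_{21}P_1,\,1+P_2}\big(\sqrt{a_{21}}\,x;Y_2\big)>n_1M_0 .$$
If $u$ is i.i.d. Gaussian, so is a uniform element of $[u]$. Hence (F2) excludes all wrong groups with probability $1-o(1)$.

For the true group, keep only the term $x=X_1^{n_2}$. Note that $\log|\mathcal U_b|$ is $\log2$ times the number of large entries of $X_1^{n_2}$. By (F1), the lower bound on $n_2$, and (18), with probability $1-o(1)$,
$$\log T(b)\ge n_2\big(C(\omega P_1)-\theta\log2\big)-\rho\ge n_1C(P_1)-p^*n_1\theta\log2-o(n_1\theta).$$
The threshold satisfies $\log(n_1M_0)\le n_1C(P_1)-\nu n_1\theta\log2+O(\sqrt{n_1})$. Since $\nu>p^*$, the true group passes.

*Step 2: listing the signs.* Let $\mathcal L$ contain those $x\in\mathcal U_b$ whose large entries differ in sign from $Y_2$ in at most $2n_2\tau$ positions. Then $|\mathcal L|\le e^{n_2h(2\tau)}$. Under Gaussian inputs,
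$$\Pr(|X_{1,j}|>r,\ X_{1,j}Y_{2,j}\le0)\le2Q(r/\sqrt{P_1})\,Q(\sqrt\omega\,r)\le e^{-r^2(1+\omega P_1)/(2P_1)}=\tau .$$
By Chebyshev's inequality, the number of such positions exceeds $2n_2\tau$ with probability at most $1/(n_2\tau)=O(n_1^{-1/2}\log^2n_1)$. By (F1), $X_1^{n_2}\in\mathcal L$ with probability $1-o(1)$.

*Step 3: decoding $m_2$.* The receiver finds the unique $m$ such that, for some $x\in\mathcal L$,
$$i_{P_2,1}\big(c_2(m);Y_2-\sqrt{a_{21}}\,x\big)>\log(n_1M_2)+n_2h(2\tau).\tag{21}$$
Steps 1 and 2 use only $Y_2$ and codebook 1. The wrong codewords of user 2 are therefore independent of $(Y_2,\mathcal L)$. By (F2) and a union bound over $\mathcal L$, with probability $1-o(1)$ none of them passes. Since $h(2\tau)=O(\Delta/\ell)$ and $\log n_1=o(n_2\Delta)$, the threshold in (21) is at most $\Lambda_2$ for large $n_1$.

Outside an event of probability $o(1)$, both receivers are thus correct whenever the true codeword of user 1 passes (19) and $i_{P_2,1}(X_2;X_2+Z_2)>\Lambda_2$. By (F3), this has probability $(1-\epsilon_1)(1-\epsilon_2)+o(1)$. ∎

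## Appendix C: Proofs of Theorem 3 and Remark 3

For the left inequality in (3), choose $\epsilon_2'>\epsilon_2$ with $\epsilon_1+\epsilon_2'-\epsilon_1\epsilon_2'<\epsilon$. Put
$$c=\sqrt{V(P_2)}\,\big(Q^{-1}(\epsilon_2)-Q^{-1}(\epsilon_2')\big),\qquad\Delta=cn_1^{-1/2}.$$
Apply Theorem 2 with $(\epsilon_1,\epsilon_2')$ and $n_2=\lceil n_1(p^*-\Delta^\alpha\ell^{-5/2})\rceil$. Since $n_2\Delta\le c\sqrt{n_2}$, the resulting code meets both size requirements of Theorem 3, and its error probability is at most $\epsilon$ for large $n_1$.

For the right inequality, any code meeting these requirements satisfies the rate hypotheses of Theorem 1(b) with $\Delta=K_0n_2^{-1/2}$, for a fixed $K_0\ge1$. Since $n_2\ge\log n_1$, we have $\Delta\to0$. Theorem 1(b) first gives $n_2\ge p^*n_1/2$. Hence $\Delta$ is of order $n_1^{-1/2}$, and the same bound gives (3). ∎

For Remark 3, let the success event $\mathcal S$ also require receiver 2 to output $m_1$. Step 1 of Lemma 2 then applies to receiver 2 as well and gives
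$$\Pr\big(\mathcal S,\ d_{a,n_2}(m_1)<\log M_1-K\sqrt{n_2}\big)\le2\delta .$$
Removing these messages too leaves $|\mathcal A|/M_1\ge\Pr(\mathcal S)-10\delta\ge\delta$. Thus $\log M_1\le J_{n_2}(a)+K\sqrt{n_2}$, and (13) gives $p^*n_1-n_2\le Kn_1^{3/4}$. Under the hypotheses of (4), $(\omega P_1)^2\ge\omega>1$, so the exponent in (4) exceeds $3/4$. ∎
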